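\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{cite}
\usepackage{amsmath, amsfonts, amssymb}
\newtheorem{theorem}{Theorem}

\title{\LARGE \bf
A Short Proof of Restricted Equilibrium Existence for Large Fleets in Multi-Regional Ride-Hailing Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
This paper gives a short proof of the equilibrium existence theorem of Chen and Geroliminis for ride-hailing companies that divide their fleets among regions. Their model has fixed fares and travel times, power-law waiting times, and Logit demand with a public transport option. We show that each payoff is strictly concave in the company's own allocation when all allocations exceed regional thresholds, which do not depend on the total fleets. If every company owns enough vehicles to meet the thresholds, the game restricted to such allocations has a Nash equilibrium. The proof applies the implicit function theorem at infinite fleet size, where the Jacobian is the identity, and reads the curvature of demand from one chain-rule formula. It covers any number of companies and regions and every positive waiting-time exponent.
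\end{abstract}

\section{Introduction}
A ride-hailing (RH) company that sends more vehicles to a region shortens its waiting times there and attracts more passengers. These passengers occupy some of the added vehicles, while competitors lose customers and are left with more empty ones. Aggregate RH models describe this feedback through a fleet conservation equation~\cite{xu2020} and a law linking waiting time to the empty fleet~\cite{arnott1996}. Demand is then only an implicit function of the dispatching decisions, and its curvature is hard to see.

Curvature matters because equilibrium existence is usually obtained from Rosen's theorem on concave games~\cite{rosen1965}. When market shares are explicit, as in the Blotto-type RH game of~\cite{maljkovic2024}, concavity is a direct computation. For the implicit model, Chen and Geroliminis first computed equilibria by iteration~\cite{chen2025}. Their later work~\cite[Theorem~1]{chen2026} states that the payoffs are quasi-concave above a threshold fleet, so that a restricted equilibrium exists when the companies can meet that threshold. The argument, which is the only earlier one known to us, combines a $Z$-matrix invertibility criterion, a Neumann series, and order estimates for the responses of all companies.

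Here we prove the same theorem, with strict concavity in place of quasi-concavity, without these three steps. The idea is that the steady-state equations extend smoothly to infinite fleet size, where they decouple. The model, the use of a bound on the occupied fleet, and the plan of proving concavity for large fleets before invoking Rosen all come from~\cite{chen2026}. Working with waiting times as the basic variables is familiar from service competition~\cite{allon2007}. Treating two related small quantities as independent parameters of an implicit equation is a classical device of asymptotic analysis~\cite[Sec.~2.4]{debruijn1958}. Our contribution is to use this device to shorten the proof.

Section~\ref{sec:model} recalls the game, and Section~\ref{sec:existence} contains the complete proof. Section~\ref{sec:illustration} looks at the square-root waiting law and compares the two arguments. Section~\ref{sec:concl} concludes.

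\section{Fleet Dispatching Game}
\label{sec:model}

We use the model of~\cite{chen2026}, with companies $i\in\mathcal{N}=\{1,\dots,n\}$ and a set $\mathcal{M}$ of $m$ regions. Company $i$ owns $\bar N_i$ vehicles and sends $N_i^j$ of them to region $j$. These split into an empty fleet $V_i^j$ and an occupied fleet $O_i^j$:
\begin{equation}
\label{eq:cons}
N_i^j=V_i^j+O_i^j,\qquad O_i^j=(w_i^j+T_i^j)D_i^j,
\end{equation}
where $w_i^j$ is the waiting time, $T_i^j$ the travel time, and $D_i^j$ the demand rate. The model is specified as follows.
\begin{enumerate}
\item \textbf{Fixed trip data:} The travel times $T_i^j$ and the fares $f_i^j$ are positive constants.
\item \textbf{Power-law waiting time:} With $\beta^j,c^j>0$,
\begin{equation}
\label{eq:wait}
w_i^j=\beta^j(V_i^j)^{-c^j}.
\end{equation}
\item \textbf{Logit demand:} With market size $D_{\max}^j>0$ and public transport utility $u_{\mathrm{PT}}^j>0$,
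\begin{equation}
\label{eq:logit}
D_i^j=\frac{D_{\max}^j\,u_i^j}{u_{\mathrm{PT}}^j+\sum_{r}u_r^j},
\qquad u_i^j=a_i^je^{-k^jw_i^j}.
\end{equation}
\end{enumerate}
In the notation of~\cite{chen2026}, the constants in Eq.~\eqref{eq:logit} are $k^j=\theta^j\lambda_w^j>0$ and $a_i^j=\exp(-\theta^j(\lambda_T^jT_i^j+\lambda_f^jf_i^j))>0$.

A \textbf{steady state} of region $j$ is a vector of positive empty fleets $(V_i^j)_{i\in\mathcal{N}}$ satisfying Eqs.~\eqref{eq:cons}--\eqref{eq:logit}. Company $i$ chooses $\mathbf{N}_i=(N_i^j)_{j\in\mathcal{M}}$, subject to $\sum_jN_i^j\le\bar N_i$, and earns the steady-state payoff
\begin{equation}
\label{eq:payoff}
p_i(\mathbf{N}_i,\mathbf{N}_{-i})=\sum_{j\in\mathcal{M}}f_i^jT_i^jD_i^j.
\end{equation}
The regions interact only through the fleet budgets, so $D_i^j$ can be studied one region at a time.

\section{Existence of Restricted Nash Equilibrium}
\label{sec:existence}

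Fix a region and drop the superscript $j$, so that $N_r$ is the fleet of company $r$ in that region. Eqs.~\eqref{eq:cons} and~\eqref{eq:logit} define $D_r$ and $O_r$ as smooth functions of $\mathbf{w}=(w_1,\dots,w_n)$ on all of $\mathbb{R}^n$. We need only two of their properties. First, there is a constant $B$ such that, for all $r$ and all $\mathbf{w}\ge\mathbf{0}$,
\begin{equation}
\label{eq:bound}
0\le O_r(\mathbf{w})\le\frac{D_{\max}a_r}{u_{\mathrm{PT}}}(w_r+T_r)e^{-kw_r}\le B.
\end{equation}
Second, demand falls with the company's own waiting time at the origin:
\begin{equation}
\label{eq:kappa}
\kappa_i:=-\frac{\partial D_i}{\partial w_i}(\mathbf{0})
=kD_i(\mathbf{0})\left(1-\frac{D_i(\mathbf{0})}{D_{\max}}\right)>0.
\end{equation}

\subsection{Steady State near Infinite Fleet Size}

Suppose that every $N_r>B$, and put
\begin{equation}
\label{eq:xy}
x_r=\beta N_r^{-c},\qquad y_r=N_r^{-1}.
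\end{equation}
Substituting $V_r=N_r-O_r(\mathbf{w})$ into Eq.~\eqref{eq:wait} identifies the steady states with the positive solutions of
\begin{equation}
\label{eq:fixed}
w_r=x_r\bigl(1-y_rO_r(\mathbf{w})\bigr)^{-c},\qquad r\in\mathcal{N}.
\end{equation}

Now regard $\mathbf{x},\mathbf{y}\in\mathbb{R}^n$ as independent parameters of either sign. The right side of Eq.~\eqref{eq:fixed} is smooth near $(\mathbf{w},\mathbf{x},\mathbf{y})=\mathbf{0}$ and vanishes when $\mathbf{x}=\mathbf{0}$. The origin therefore solves the system, and the Jacobian in $\mathbf{w}$ of the left side minus the right side is the identity there. The implicit function theorem gives open cubes $\Omega\subset\mathbb{R}^n$ and $U\subset\mathbb{R}^{2n}$, centered at the origin, with the following property. For each $(\mathbf{x},\mathbf{y})\in U$, Eq.~\eqref{eq:fixed} has exactly one solution $\mathbf{W}(\mathbf{x},\mathbf{y})$ in $\Omega$, and $\mathbf{W}$ is smooth. We take the cubes small enough that $1-y_rO_r(\mathbf{w})>0$ on $\Omega\times U$.

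When all $N_r$ are large, the point~\eqref{eq:xy} lies in $U$. Each $W_r$ has the sign of $x_r>0$, so $\mathbf{W}$ gives a steady state. Conversely, by Eq.~\eqref{eq:bound}, every steady state satisfies
\begin{equation*}
0<w_r\le\beta(N_r-B)^{-c},
\end{equation*}
which places $\mathbf{w}$ in $\Omega$ when all $N_r$ are large. Hence, for large $\min_rN_r$, the steady state exists, is unique, and depends smoothly on the fleets.

\subsection{Curvature of Demand}

Fix a company $i$ and write its demand as
\begin{equation*}
F(\mathbf{x},\mathbf{y})=D_i(\mathbf{W}(\mathbf{x},\mathbf{y})).
\end{equation*}
After shrinking $U$, all partial derivatives of $F$ of order at most three are bounded on $U$ by a constant $L$. Two special cases of Eq.~\eqref{eq:fixed} tell us all we need about $F$.

If $\mathbf{y}=\mathbf{0}$, the system reads $\mathbf{w}=\mathbf{x}$. Thus $F(\mathbf{x},\mathbf{0})=D_i(\mathbf{x})$, and Eq.~\eqref{eq:kappa} gives
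\begin{equation}
\label{eq:Fx}
F_{x_i}(\mathbf{0},\mathbf{0})=-\kappa_i.
\end{equation}

If $x_i=0$, the $i$-th equation reads $w_i=0$, and $y_i$ drops out of the system. By uniqueness, $F$ is then independent of $y_i$. So $F_{y_i}$ and $F_{y_iy_i}$ vanish where $x_i=0$, and the mean value theorem gives
\begin{equation}
\label{eq:Fy}
|F_{y_i}|\le L|x_i|,\qquad |F_{y_iy_i}|\le L|x_i|\qquad\text{on }U.
\end{equation}

We return to the actual fleets~\eqref{eq:xy} and vary $N_i$ with the other $N_r$ fixed. Only $x_i$ and $y_i$ move, with derivatives $-cx_i/N_i$ and $-y_i/N_i$. The chain rule yields the exact identity
\begin{equation}
\label{eq:chain}
\begin{aligned}
N_i^2\frac{\partial^2D_i}{\partial N_i^2}
={}&c(c+1)x_iF_{x_i}+c^2x_i^2F_{x_ix_i}\\
&+2cx_iy_iF_{x_iy_i}+2y_iF_{y_i}+y_i^2F_{y_iy_i}.
\end{aligned}
\end{equation}
By Eq.~\eqref{eq:Fy} and the choice of $L$, the sum of the last four terms has absolute value at most
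\begin{equation*}
Lx_i\,(c^2x_i+2cy_i+2y_i+y_i^2).
\end{equation*}
Divide Eq.~\eqref{eq:chain} by $x_i$ and let $\min_rN_r\to\infty$, so that $(\mathbf{x},\mathbf{y})\to\mathbf{0}$. By Eq.~\eqref{eq:Fx} and the continuity of $F_{x_i}$,
\begin{equation}
\label{eq:limit}
\frac{N_i^{c+2}}{\beta}\,\frac{\partial^2D_i}{\partial N_i^2}\longrightarrow-c(c+1)\kappa_i<0.
\end{equation}
This limit puts no condition on the ratios between the fleets.

There are finitely many companies. Restoring the superscript, each region therefore has a finite number $R^j>0$, determined by its own parameters, such that its steady state is unique and smooth and
\begin{equation}
\label{eq:concave}
\frac{\partial^2D_i^j}{\partial(N_i^j)^2}<0\quad\forall i\in\mathcal{N},
\end{equation}
whenever $N_r^j\ge R^j$ for all $r\in\mathcal{N}$.

\subsection{Restricted Equilibrium}

Given thresholds $N_{i,\mathrm{ac}}^j$, let $\mathcal{X}_{\mathrm{ac}}=\prod_i\mathcal{X}_{i,\mathrm{ac}}$, where
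\begin{equation*}
\mathcal{X}_{i,\mathrm{ac}}=\Bigl\{\mathbf{N}_i\;\Big|\;N_i^j\ge N_{i,\mathrm{ac}}^j\ \forall j,\ \sum_jN_i^j\le\bar N_i\Bigr\}.
\end{equation*}
A \textbf{Restricted Nash Equilibrium} (RNE) is a profile $\mathbf{N}^\star\in\mathcal{X}_{\mathrm{ac}}$ in which each $\mathbf{N}_i^\star$ maximizes $p_i(\cdot,\mathbf{N}_{-i}^\star)$ over $\mathcal{X}_{i,\mathrm{ac}}$. As in the proof of~\cite[Theorem~1]{chen2026}, the thresholds are called \textbf{admissible} if
\begin{equation}
\label{eq:adm}
\sum_jN_{i,\mathrm{ac}}^j\le\bar N_i\quad\forall i\in\mathcal{N}.
\end{equation}
This condition says exactly that $\mathcal{X}_{\mathrm{ac}}$ is non-empty, so it is necessary for an RNE.

\begin{theorem}
\label{thm:main}
In the market of Section~\ref{sec:model}, there are finite thresholds $N_{i,\mathrm{ac}}^j$, independent of the total fleets $\bar N_1,\dots,\bar N_n$, with the following properties. Each payoff $p_i$ is well defined and continuous on $\mathcal{X}_{\mathrm{ac}}$. For every fixed $\mathbf{N}_{-i}\in\prod_{r\ne i}\mathcal{X}_{r,\mathrm{ac}}$, it is strictly concave, and hence quasi-concave, in $\mathbf{N}_i\in\mathcal{X}_{i,\mathrm{ac}}$. Whenever the thresholds are admissible, the game has an RNE.
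\end{theorem}

\begin{proof}
Take $N_{i,\mathrm{ac}}^j=R^j$. On $\mathcal{X}_{\mathrm{ac}}$, every region has a unique steady state depending smoothly on the fleets, so $p_i$ is well defined and continuous. For fixed $\mathbf{N}_{-i}$, Eqs.~\eqref{eq:payoff} and~\eqref{eq:concave} express $p_i$ as a sum of strictly concave functions, one for each coordinate $N_i^j$. Hence $p_i$ is strictly concave in $\mathbf{N}_i$.

Rosen's theorem~\cite[Theorem~1]{rosen1965} states that a game with finitely many players has a Nash equilibrium if the strategy sets are non-empty, compact, convex subsets of Euclidean spaces and each payoff is jointly continuous and concave in the player's own strategy. Under Eq.~\eqref{eq:adm}, each $\mathcal{X}_{i,\mathrm{ac}}$ is a non-empty compact polytope, so an RNE exists.
\end{proof}

\section{Illustration and Comparison}
\label{sec:illustration}

\subsection{The Square-Root Waiting Law}

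For the usual exponent $c=1/2$, the mechanism is especially visible. Here $y_r=x_r^2/\beta^2$, so the demand of company $i$ is a smooth function $G(\mathbf{x})$ near the origin, with $G_{x_i}(\mathbf{0})=-\kappa_i$. Eq.~\eqref{eq:chain} becomes
\begin{equation*}
N_i^2\frac{\partial^2D_i}{\partial N_i^2}
=\frac{x_i}{4}\bigl(3G_{x_i}+x_iG_{x_ix_i}\bigr),
\end{equation*}
which is negative for small $\mathbf{x}>\mathbf{0}$. For other exponents, $y_r=(x_r/\beta)^{1/c}$ need not be twice differentiable at zero. Keeping $\mathbf{y}$ as a separate parameter removes this obstacle, at the cost of the single estimate~\eqref{eq:Fy}.

\subsection{Comparison with the Earlier Argument}

The argument of~\cite{chen2026} has three stages, each with its own threshold. It proves that the Jacobian of dispatched fleets with respect to empty fleets is invertible, using a criterion of Fiedler and Pt\'ak. It expands the inverse in a Neumann series and estimates the own and cross terms. It then approximates $\partial D_i/\partial N_i$, with the competitors' empty fleets held fixed, and infers the sign of the second derivative from the concavity of the utility.

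In Section~\ref{sec:existence}, the only Jacobian is the identity, and the responses of competitors are never computed. They are contained in the smooth function $F$, whose derivatives are bounded near the origin. Since Eq.~\eqref{eq:chain} is exact, no approximation has to be differentiated, and one threshold serves all competing allocations in the restricted set. The proof also shows that the steady state is unique among all positive solutions above the thresholds. It does not use the monotone fleet decomposition assumed in~\cite{chen2026}.

\section{Conclusion}
\label{sec:concl}

This paper reproves the restricted equilibrium theorem of Chen and Geroliminis from two properties of Logit demand: the occupied fleet is bounded, and demand falls with the company's own waiting time. The implicit function theorem at infinite fleet size turns these into strict concavity above fixed regional thresholds. An RNE follows whenever all companies can meet the thresholds.

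As in~\cite{chen2026}, the thresholds are not computed, and deviations below them are not considered. Explicit values would show which practical fleet sizes the theorem covers. Extending the analysis to small fleets, where a company may leave a region altogether, is another natural direction.

\end{document}
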